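# Best Interpolation in a Strip Is a Second-Order Cone Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the function with least $L^2$ norm of the second derivative that interpolates $n$ given points and lies between two functions $e$ and $d$. Between consecutive nodes, $e$ and $d$ are assumed to be polynomials of degree at most three, with $d-e$ bounded away from zero. The solution is a cubic spline with additional knots at unknown positions. We show that the problem is nevertheless equivalent, with no discretization error, to an explicit second-order cone program with $76(n-1)$ cone constraints of dimension at most seven. The proof has two parts. First, every interval contains a point, independent of the interpolation data, that separates the contacts with $e$ from the contacts with $d$. For linear constraints the midpoint has this property. Second, the epigraph of the optimal value for one interval and one constraint is a sum of three explicit cones. The representation holds jointly in the values and slopes at the nodes, so it also covers smoothing and polygonal corridors.

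**Keywords:** constrained interpolation, cubic splines, obstacles, second-order cone programming

## 1. Introduction

Let $0=t_1<\dots<t_n=1$ and $y_1,\dots,y_n$ be given, $n\ge2$. By Holladay's theorem [11], the interpolant with least $L^2$ norm of the second derivative is the natural cubic spline, which is found from a linear system. Confining the graph to a strip gives the problem

$$
\begin{aligned}
&\|f''\|^2_{L^2[0,1]}\to\min,\qquad f\in W^{2,2}[0,1],\\
&f(t_i)=y_i,\quad i=1,\dots,n,\qquad e\le f\le d .
\end{aligned}\tag{1}
$$

Except in Section 5, we make the following assumption.

**(A)** On each $(t_i,t_{i+1})$ the functions $e$ and $d$ coincide with polynomials $e_i$ and $d_i$ of degree at most three, and $e_i<d_i$ on $[t_i,t_{i+1}]$.

The inequality in (1) then means $e_i\le f\le d_i$ on $[t_i,t_{i+1}]$ for every $i$. The constraints may jump at the nodes, and the data may lie on them.

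Opfer and Oberle [13] studied (1) with the single constraint $f\ge0$. The strip was treated by Dontchev [6] and by Andersson and Elfving [1]. The solution is a cubic spline with a bounded number of additional knots in each interval, located where it meets the constraints. These knots depend nonlinearly on the data.

Dontchev and Kolmanovsky [7] reduced (1) to the minimization of a convex function of the slopes $f'(t_i)$. Their function is given by a procedure. In each interval one computes candidates for every possible contact pattern, solving polynomial equations for the knots, and keeps the best feasible candidate.

We ask whether the reduction can be completed: *is (1) exactly a finite conic program, with no knots and no contact patterns among its unknowns?*

Recall that a second-order cone constraint bounds the Euclidean norm of an affine vector function by an affine scalar function. Examples are $x^2\le yz$ with $y,z\ge0$, and $\sqrt{Q(x)}\le\nu$ with $Q$ a positive semidefinite quadratic form. A second-order cone program minimizes a linear function under finitely many such constraints and linear ones [4].

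**Theorem 1.1.** *Under assumption (A), problem (1) is equivalent to the second-order cone program (17) below. This program has $76(n-1)$ cone constraints of dimension at most seven, and $O(n)$ variables and linear constraints. It is feasible exactly when (1) is, and the optimal values are equal. Every optimal point contains the values and slopes of the solution of (1) at the nodes and at one further point of each interval.*

In Section 2 we find the further points. They separate the contacts with the two constraints, whatever the data. In Section 3 we represent the problem with one interval and one constraint by cone constraints. Section 4 combines the two results and proves Theorem 1.1 in a form that also leaves the values at the nodes free. Section 5 treats continuous constraints by approximation, and Section 6 gives two exact examples.

Conic programming has been applied to nonnegative splines before, for instance by Papp and Alizadeh [14] and by Xia and Alizadeh [18]. Arai and Kitahara [2] recently treated the same constraint by cutting planes. In these works the knots are fixed in advance. The inequality is imposed exactly, but the minimum is taken over a spline space that in general does not contain the solution of the variational problem. The methods of [1, 7] do find that solution, by means of nonlinear equations for the knots. We know of no earlier exact conic formulation, even for the constraint $f\ge0$.

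Such a formulation does not follow from convexity. Scheiderer [16] showed that convex semialgebraic sets need not have semidefinite representations. Fawzi [9] showed that the cone of positive semidefinite $3\times3$ matrices has no second-order cone representation. Scheiderer's existence theorem for such representations [17] concerns compact sets with Nash-smooth, positively curved boundary. Our epigraphs are unbounded, and their boundaries are not $C^2$ (Example 6.1).

## 2. A separation property of the solution

Let $J=[a,b]$, and let $e,d$ be polynomials of degree at most three with $\omega=d-e>0$ on $J$. For $u,v\in\mathbf R^2$ consider the problem with two nodes

$$
\phi_J(u,v)=\min\bigl\{\|f''\|^2_{L^2(J)}:\ (f,f')(a)=u,\ (f,f')(b)=v,\ e\le f\le d\bigr\}.\tag{2}
$$

We write $\phi_J^e$ and $\phi_J^d$ for the values obtained by keeping only the constraint $f\ge e$, or only $f\le d$. An infeasible problem has value $+\infty$. A feasible one has a unique solution, since it is a minimum norm problem on a closed convex subset of a Hilbert space.

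For the solution $f$ of (2), put

$$T_e=\{t\in(a,b):f(t)=e(t)\},\qquad T_d=\{t\in(a,b):f(t)=d(t)\}.$$

The points of these sets are called *contacts*. A *crossing* is an interval $(x_1,x_2)$ that contains no contact and has one end in $T_e$ and the other in $T_d$.

If $\psi\ge0$ is a test function supported where $f<d$, then $f+\epsilon\psi$ is feasible for small $\epsilon>0$, so $\int f''\psi''\ge0$. Hence $f''$ is convex on every open interval where $f<d$. Likewise, it is concave on every open interval where $f>e$. In particular, $f\in C^2(a,b)$, and $f$ is cubic on every interval without contacts.

**Lemma 2.1.** *There are points $a<t^-<t^+<b$ such that, for $t\in(a,b)$,*

$$
\begin{aligned}
\frac{\omega'(t)}{\omega(t)}\le\frac1{t-a}-\frac2{b-t}&\iff t\le t^-,\\
\frac{\omega'(t)}{\omega(t)}\ge\frac2{t-a}-\frac1{b-t}&\iff t\ge t^+,
\end{aligned}\tag{3}
$$

*with equality only at $t^-$ and $t^+$, respectively. If $\omega$ is linear, then $[t^-,t^+]$ contains the midpoint of $J$. If $\omega$ is constant, it is the middle third of $J$.*

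**Proof:** Put $r=(t-a)/(b-t)$ and

$$\Omega(r)=(1+r)^3\omega(t)=\omega_0+\omega_1r+\omega_2r^2+\omega_3r^3.$$

Then $\omega_0=\omega(a)>0$, $\omega_3=\omega(b)>0$, and

$$
\frac{r\Omega'(r)}{\Omega(r)}=\frac{3(t-a)}{b-a}+\frac{(t-a)(b-t)}{b-a}\,\frac{\omega'(t)}{\omega(t)} .
$$

The two inequalities for $\omega'/\omega$ in (3) are therefore equivalent to $r\Omega'\le\Omega$ and $r\Omega'\ge2\Omega$. We have

$$
r\Omega'-\Omega=-\omega_0+\omega_2r^2+2\omega_3r^3,\qquad
r\Omega'-2\Omega=-2\omega_0-\omega_1r+\omega_3r^3 .
$$

Each of these polynomials has exactly one sign change in its coefficients. By Descartes' rule each has exactly one positive root, where it passes from negative to positive values. The first polynomial is larger than the second, so its root is smaller. This proves (3).

If $\omega$ is linear and positive on $J$, then $|\omega'/\omega|<2/(b-a)$ at the midpoint, so neither inequality holds there. The case of constant $\omega$ is immediate. $\square$

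**Theorem 2.2.** *Let $f$ solve (2) for some $u,v$. If $T_e$ and $T_d$ are both nonempty, then one of them lies in $(a,t^-)$ and the other in $(t^+,b)$.*

**Proof:** Let $(x_1,x_2)$ be a crossing and let $b'\in(x_2,b]$. Suppose that the constraint active at $x_1$ is nowhere active in $(x_2,b')$. We claim that

$$
\frac{\omega'(x_2)}{\omega(x_2)}\ge\frac2{x_2-x_1}-\frac1{b'-x_2}.\tag{4}
$$

Replacing $(f,e,d)$ by $(-f,-d,-e)$ if necessary, assume that $x_1\in T_e$. On $[x_1,x_2]$ the function $f-e$ is a polynomial $P(t)=(t-x_1)^2L(t)$ with $L$ linear. At $x_2$ we have $P=\omega$ and $P'=\omega'$.

The function $(f-e)''$ is concave on $(x_1,b')$ and equals the linear function $P''$ on $(x_1,x_2)$. Hence $(f-e)''\le P''$ on $(x_2,b')$, and so

$$0\le(f-e)(b')\le P(b').$$

Thus $L(x_2)>0$ and $L(b')\ge0$, which gives $L'/L\ge-1/(b'-x_2)$ at $x_2$. Since $P'/P=2/(t-x_1)+L'/L$, we obtain (4).

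By reflection, if $a'\in[a,x_1)$ and the constraint active at $x_2$ is nowhere active in $(a',x_1)$, then

$$
\frac{\omega'(x_1)}{\omega(x_1)}\le\frac1{x_1-a'}-\frac2{x_2-x_1}.\tag{5}
$$

There is a crossing between any point of $T_e$ and any point of $T_d$. Distinct crossings are disjoint, and their lengths are bounded below because $(f-e)/\omega$ is uniformly continuous. Hence there are finitely many.

Suppose that $(x_1,x_2)$ and $(x_3,x_4)$ are consecutive crossings, with $x_2\le x_3$. The same constraint is active at $x_1$ and $x_4$, and it is nowhere active between them. Let $s^-<s^+$ be the points given by Lemma 2.1 for the interval $[x_1,x_4]$. Inequality (4) with $b'=x_4$ gives $x_2\ge s^+$. Inequality (5), applied to the second crossing with $a'=x_1$, gives $x_3\le s^-$. This contradicts $x_2\le x_3$.

There is therefore exactly one crossing $(x_1,x_2)$. One of the sets $T_e,T_d$ lies in $(a,x_1]$ and the other in $[x_2,b)$. Apply (4) with $b'=b$. Since $x_2-x_1<x_2-a$, Lemma 2.1 gives $x_2>t^+$. In the same way, (5) with $a'=a$ gives $x_1<t^-$. $\square$

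**Remark 2.1.** For constant width the middle third cannot be enlarged. Take $J=[0,1]$, $e=0$, $d=1$ and

$$f=3\theta^2-2\theta^3,\qquad \theta=\tfrac32\bigl(t-\tfrac13+\epsilon\bigr),$$

with small $\epsilon>0$. This cubic stays in the strip, so it is optimal for its own boundary data. Its contacts are $\frac13-\epsilon$ and $1-\epsilon$.

**Remark 2.2.** No single point separates the contacts in general for constraints of degree four. On $[-2,2]$ take $e=-(t^2-1)^2$, $d=t^2$ and zero boundary data. The solution $f=0$ touches $e$ at $\pm1$ and $d$ at $0$.

## 3. The problem with one constraint

In this section the interval is $[0,1]$ and the only constraint is $g\ge0$. We encode the boundary data by a vector $c=(c_0,c_1,c_2,c_3)$:

$$
g(0)=c_0,\quad g'(0)=-3(c_0+c_1),\quad g(1)=c_3,\quad g'(1)=3(c_3+c_2).\tag{6}
$$

The cubic with these data is

$$p_c(t)=c_0(1-t)^3-3c_1t(1-t)^2-3c_2t^2(1-t)+c_3t^3.$$

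Define

$$
N(c)=\min\Bigl\{\tfrac1{\sqrt{12}}\|g''\|_{L^2[0,1]}:\ g\in W^{2,2}[0,1]\text{ satisfies (6)},\ g\ge0\Bigr\}.
$$

The function $N$ is sublinear. It is lower semicontinuous by weak compactness, and it is finite whenever $c_0,c_3>0$. We shall use three explicit functions:

$$
\begin{aligned}
q(c)&=\tfrac1{12}\|p_c''\|^2_{L^2}
=c_0^2+3c_0c_1+3c_1^2+3c_2^2+3c_2c_3+c_3^2+c_0c_3-3c_1c_2,\\
\Lambda_c(\rho_1,\rho_2)&=\tfrac12\bigl(3c_1\rho_1^{-1}-c_0\rho_1^{-3}+3c_2\rho_2-c_3\rho_2^3\bigr),\qquad \rho_1,\rho_2>0,\\
E(c)&=\frac{(c_0+c_1)^3}{c_0}+\frac{(c_3+c_2)^3}{c_3},\qquad c\ge0 .
\end{aligned}
$$

Here $0/0=0$, and a positive number divided by zero is $+\infty$.

The three cases of the next lemma are well known; see [5, 10, 13]. We include a proof to obtain the formulas in our notation.

**Lemma 3.1.** *Let $N(c)<\infty$, let $g$ be the minimizer, and let $Z$ be its zero set in $(0,1)$. One of the following holds.*

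1. *$Z$ is empty, $g=p_c$, and $N(c)^2=q(c)$.*

2. *$Z=\{x\}$. With $\rho=\sqrt{x/(1-x)}$ we have $\Lambda_c(\rho,\rho)\ge0$, $N(c)^2=q(c)+\Lambda_c(\rho,\rho)^2$, and*
$$
c_0\rho^{-2}-c_1=\tfrac16\,x\,g''(x),\qquad c_3\rho^2-c_2=\tfrac16(1-x)\,g''(x).\tag{7}
$$

3. *$Z$ is an interval with ends $0\le x_1<x_2\le1$, and*
$$
g(t)=\alpha_1(x_1-t)_+^3+\alpha_2(t-x_2)_+^3,\qquad \alpha_1,\alpha_2\ge0.\tag{8}
$$

*Every function of the form (8) has boundary data*

$$
c=\bigl(\alpha_1x_1^3,\ \alpha_1x_1^2(1-x_1),\ \alpha_2(1-x_2)^2x_2,\ \alpha_2(1-x_2)^3\bigr),\tag{9}
$$

*and satisfies $\|g''\|_{L^2}^2=12E(c)$ and $c_1c_2\ge c_0c_3$.*

**Proof:** As in Section 2, $g''$ is convex on $(0,1)$, and $g$ is cubic on every interval disjoint from $Z$. Between two points of $Z$ we may replace $g$ by zero without increasing the norm. By uniqueness, $g$ vanishes there. Thus $Z$ is empty, a point, or an interval. The first case is clear.

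In the third case, continuity of $g''$ gives (8), and (9) follows from (6). Direct calculation gives

$$\tfrac1{12}\|g''\|_{L^2}^2=\alpha_1^2x_1^3+\alpha_2^2(1-x_2)^3=E(c),$$
$$c_1c_2-c_0c_3=\alpha_1\alpha_2x_1^2(1-x_2)^2(x_2-x_1)\ge0.$$

In the second case, $g=\frac12g''(x)(x-t)^2+k(x-t)^3$ on $[0,x]$ for some $k$. Eliminating $k$ from (6) gives the first identity in (7). The second is symmetric.

Let $\mu\ge0$ be the jump of $g'''$ at $x$. Then $g-p_c=\mu G(\cdot,x)$, where $G$ is the Green function of $d^4/dt^4$ with clamped ends, and $G(x,x)=x^3(1-x)^3/3$. Hence $p_c(x)=-\mu G(x,x)\le0$. Since $p_c''$ is orthogonal to $(g-p_c)''$,

$$\|g''\|_{L^2}^2=\|p_c''\|_{L^2}^2+\frac{p_c(x)^2}{G(x,x)}.$$

It remains to use the identity

$$
\Lambda_c(\rho,\rho)=-\frac{p_c(x)}{2\,(x(1-x))^{3/2}}.\qquad\square\tag{10}
$$

We now define three cones in $\mathbf R^5$. The cone $K_0$ consists of the pairs $(c,\nu)$ for which there are numbers $\beta_1,\beta_2,\tau_1,\tau_2,\gamma,\tau\ge0$ with

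$$
\begin{gathered}
c_0,c_3\ge0,\qquad \beta_1\ge c_1,\qquad \beta_2\ge c_2,\\
\beta_1^3\le c_0\tau_1^2,\qquad \beta_2^3\le c_3\tau_2^2,\qquad \gamma^2\le(\beta_1-c_1)(\beta_2-c_2),\\
\tau\ge\tau_1+\tau_2-3\gamma,\qquad \sqrt{q(c)+\tau^2}\le\nu .
\end{gathered}\tag{11}
$$

For the next cone put

$$
Q_1(c)=c_0^2+3c_0c_1+3c_1^2+6c_2^2+2c_3^2,\qquad Q_2(c)=Q_1(c)+c_0c_3-c_1c_2 .
$$

Both forms are positive definite. This is clear for $Q_1$, and

$$
Q_2=\bigl(c_0+\tfrac32c_1+\tfrac12c_3\bigr)^2+\tfrac34\bigl(c_1-\tfrac23c_2-c_3\bigr)^2+\bigl(c_3-\tfrac12c_2\bigr)^2+\tfrac{65}{12}c_2^2 .
$$

The cone $K_1$ consists of the pairs $(c,\nu)$ for which there are $\xi_1,\xi_2\ge0$ with

$$
\begin{gathered}
c\ge0,\qquad c_2\ge c_3,\qquad c_1^3\le c_0\xi_1^2,\qquad (c_2-c_3)^3\le c_3\xi_2^2,\\
\sqrt{Q_j(c)+\xi_1^2+\xi_2^2}\le\nu,\qquad j=1,2.
\end{gathered}\tag{12}
$$

Finally, $K_2$ is obtained from $K_1$ by reversing the order of $c_0,\dots,c_3$.

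For nonnegative numbers, $\beta^3\le\alpha\tau^2$ holds exactly when there is $\zeta\ge0$ with $\zeta^2\le\alpha\beta$ and $\beta^2\le\zeta\tau$. Each $K_j$ is therefore a convex cone, described by linear constraints and six second-order cone constraints of dimension at most seven.

For $c\ge0$ with $c_2\ge c_3$ we have $E(c)=Q_1(c)+c_1^3/c_0+(c_2-c_3)^3/c_3$. Hence

$$
K_1=\bigl\{(c,\nu):\ c\ge0,\ c_2\ge c_3,\ \nu\ge0,\ \nu^2\ge E(c)+(c_0c_3-c_1c_2)_+\bigr\}.\tag{13}
$$

**Theorem 3.2.** *For all $(c,\nu)\in\mathbf R^5$,*

$$N(c)\le\nu\iff(c,\nu)\in K_0+K_1+K_2 .$$

**Proof:** Let $N(c)<\infty$. We first show that $(c,N(c))$ lies in one of the three cones. This proves the forward implication, since each cone contains the origin and allows $\nu$ to be increased. We follow the cases of Lemma 3.1 in reverse order.

In case 3 we have $c\ge0$, $N(c)^2=E(c)$ and $c_0c_3\le c_1c_2$. If $x_2\ge\frac12$, then $c_2\ge c_3$ by (9), and $(c,N(c))\in K_1$ by (13). Otherwise $x_1<\frac12$, and $(c,N(c))\in K_2$.

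In case 2 we have $g''(x)\ge0$. Put

$$
\beta_1=c_0\rho^{-2},\quad \tau_1=c_0\rho^{-3},\quad \beta_2=c_3\rho^2,\quad \tau_2=c_3\rho^3,\quad
\gamma=\tfrac16\sqrt{x(1-x)}\,g''(x).\tag{14}
$$

By (7), $(\beta_1-c_1)/\rho=(\beta_2-c_2)\rho=\gamma\ge0$. The second line of (11) therefore holds with equalities, and

$$\tau_1+\tau_2-3\gamma=\Lambda_c(\rho,\rho).$$

Taking this number for $\tau$ gives $(c,N(c))\in K_0$.

In case 1 we must satisfy (11) with $\tau=0$. Put

$$\lambda=\inf_{0<t<1}\frac{p_c(t)}{3t(1-t)}\ge0,\qquad \tilde c=c+\lambda(0,1,1,0),$$

so that $p_{\tilde c}=p_c-3\lambda t(1-t)\ge0$.

Suppose that the infimum is attained at $x\in(0,1)$. Then $p_{\tilde c}$ has a double zero at $x$, so the calculation leading to (7) applies to $g=p_{\tilde c}$. By (10), the numbers (14) for $\tilde c$ satisfy $\tau_1+\tau_2-3\gamma=0$. They also serve for $c$, because $c_1\le\tilde c_1$ and $c_2\le\tilde c_2$.

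If the infimum is not attained, then $p_{\tilde c}$ has a double zero at an endpoint, say at $0$. Thus $\tilde c_0=\tilde c_1=0$, and nonnegativity forces $\tilde c_2\le0$. Hence $c_1,c_2\le0$, and all auxiliary variables in (11) may be taken to be zero.

For the converse, sublinearity of $N$ reduces the task to showing that $(c,\nu)\in K_j$ implies $N(c)\le\nu$. Each $K_j$ contains a point with $c=(1,1,1,1)$. By adding small multiples of this point and using lower semicontinuity, we may assume that $c_0,c_3>0$.

When also $c_1,c_2\ge0$, we write

$$X=\sqrt{c_1^3/c_0},\qquad Y=\sqrt{c_2^3/c_3},\qquad U=\sqrt{c_1c_2},\qquad V=\sqrt{c_0c_3}.$$

Then

$$
XY=U^3/V,\qquad E(c)=q(c)+X^2+Y^2+3U^2-V^2.\tag{15}
$$

Let $(c,\nu)\in K_0$ and $0<\rho_1\le\rho_2$. The arithmetic-geometric mean inequality gives

$$
\begin{gathered}
2\tau_1\ge3\beta_1\rho_1^{-1}-c_0\rho_1^{-3},\qquad 2\tau_2\ge3\beta_2\rho_2-c_3\rho_2^3,\\
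2\gamma\le(\beta_1-c_1)\rho_1^{-1}+(\beta_2-c_2)\rho_2 .
\end{gathered}
$$

Consequently $\tau\ge\Lambda_c(\rho_1,\rho_2)$. In cases 1 and 2 of Lemma 3.1 this yields $N(c)^2\le q(c)+\tau^2\le\nu^2$.

In case 3, all $c_j$ are positive and $c_1c_2\ge c_0c_3$. We may thus take $\rho_1=\sqrt{c_0/c_1}$ and $\rho_2=\sqrt{c_2/c_3}$, which gives $\tau\ge X+Y$. By (15),

$$
\nu^2-N(c)^2\ge q(c)+(X+Y)^2-E(c)=\frac{(U-V)^2(2U+V)}{V}\ge0 .
$$

Now let $(c,\nu)\in K_1$. If $U>V$, then

$$x_1=\frac{c_0}{c_0+c_1}<\frac{c_2}{c_2+c_3}=x_2.$$

By (9), some function (8) with these knots has boundary data $c$. Hence $N(c)^2\le E(c)\le\nu^2$.

If $U\le V$, take $\beta_1=c_1$, $\beta_2=c_2$, $\tau_1=X$, $\tau_2=Y$, $\gamma=0$ and $\tau=X+Y$ in (11). The result just proved for $K_0$, together with (15) and (13), gives

$$
\begin{aligned}
N(c)^2&\le q(c)+X^2+Y^2+2U^3/V\\
&\le q(c)+X^2+Y^2+2U^2=E(c)+V^2-U^2\le\nu^2 .
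\end{aligned}
$$

The cone $K_2$ is treated by symmetry. $\square$

**Remark 3.1.** The conditions on $\tau$ in (11) express the polynomial

$$c_0-3c_1\rho^2+2\tau\rho^3-3c_2\rho^4+c_3\rho^6$$

as a sum of trinomials that are nonnegative for $\rho\ge0$. Certificates of this kind go back to Reznick [15] and Iliman and de Wolff [12], and are known to be second-order cone representable [3]. They are in general only sufficient for nonnegativity. Here they are exact whenever the minimizer has at most one contact.

The remaining data satisfy $c_1c_2\ge c_0c_3$, which is not a convex condition on $c$. Formula (13) replaces this condition by a penalty, and the convexity of $E$ absorbs the penalty's indefinite part.

## 4. Reduction to second-order cone programming

We return to problem (2). The separation theorem lets us treat the two constraints independently on each side of one fixed point.

**Theorem 4.1.** *Let $m\in[t^-,t^+]$, $J_1=[a,m]$ and $J_2=[m,b]$. For all $u,v\in\mathbf R^2$,*

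$$
\phi_J(u,v)=\min_{w\in\mathbf R^2}\Bigl[\max\{\phi^e_{J_1}(u,w),\phi^d_{J_1}(u,w)\}+\max\{\phi^e_{J_2}(w,v),\phi^d_{J_2}(w,v)\}\Bigr].\tag{16}
$$

*If the value is finite and $f$ solves (2), then the only minimizer is $w=(f(m),f'(m))$. On each $J_k$, the function $f$ is then the solution of the one-sided problem with the larger value.*

**Proof:** Suppose that the bracket is finite for some $w$. Near $a$, one of the two one-sided solutions on $J_1$ satisfies both constraints: take the solution for $e$ if the prescribed value at $a$ is $e(a)$, and the solution for $d$ otherwise. The same holds near $b$. Joining these functions to $(e+d)/2$ by a partition of unity shows that (2) is feasible. Thus (16) holds when $\phi_J(u,v)=+\infty$.

Now let $f$ solve (2). The choice $w=(f(m),f'(m))$ makes the bracket at most $\phi_J(u,v)$.

By Theorem 2.2, we can discard one constraint on $J_1$ and one on $J_2$ so that each discarded inequality is strict for $f$ on the corresponding set $J_k\cap(a,b)$. We claim that $f$ also solves the relaxed problem on $J$.

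Let $g$ be feasible for the relaxed problem, and put $\psi=g-f$. For small $\delta>0$, choose a smooth function $\chi_\delta:J\to[0,1]$ that vanishes within distance $\delta$ of the endpoints, equals one beyond distance $2\delta$, and satisfies $|\chi_\delta^{(j)}|\le C\delta^{-j}$ for $j=1,2$.

For small $\epsilon>0$ the function $f+\epsilon\chi_\delta\psi$ is feasible for (2). Indeed, it satisfies the retained inequalities because it is a pointwise convex combination of $f$ and $g$. It satisfies the discarded ones because they are strict on the support of $\chi_\delta$. Hence

$$\int_J f''(\chi_\delta\psi)''\ge0.$$

Both $\psi$ and $\psi'$ vanish at the endpoints. By the Cauchy–Schwarz inequality, they are $o(\delta^{3/2})$ and $o(\delta^{1/2})$, respectively, within distance $2\delta$ of the endpoints. Therefore $(\chi_\delta\psi)''\to\psi''$ in $L^2$ as $\delta\to0$. We obtain $\int_Jf''\psi''\ge0$, that is,

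$$\|g''\|^2_{L^2(J)}\ge\|f''\|^2_{L^2(J)}+\|g''-f''\|^2_{L^2(J)} .$$

This proves the claim.

Take any $w$ for which the bracket is finite, and join the solutions of the two retained one-sided problems. The result $g$ is feasible for the relaxed problem, and the bracket is at least $\|g''\|^2_{L^2(J)}$. This proves (16). Equality forces $g=f$, which determines $w$.

For this $w$, the function $f$ solves the retained problem on $J_k$ and is feasible for the other one. The retained problem thus has the larger value. If the values are equal, $f$ solves both. $\square$

We now write down the program. In each $[t_i,t_{i+1}]$ choose a point $m_i\in[t^-,t^+]$ as in Lemma 2.1. The nodes and the points $m_i$ divide $[0,1]$ into $2(n-1)$ cells. The unknowns include the value and slope of $f$ at every end of a cell, shared between adjacent cells.

Let $I=[a,b]$ be a cell and $h=b-a$. Define $c_I^e\in\mathbf R^4$ and $\ell_I^e\in\mathbf R$ by

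$$
\begin{gathered}
c_0=(f-e)(a),\qquad c_1=-c_0-\tfrac h3(f-e)'(a),\\
c_3=(f-e)(b),\qquad c_2=-c_3+\tfrac h3(f-e)'(b),\\
\ell_I^e=2\bigl[f'e''-fe'''\bigr]_a^b-\int_a^b(e'')^2 .
\end{gathered}
$$

Here $e$ denotes its polynomial piece on $I$. Define $c_I^d$ by the same formulas with $d-f$ in place of $f-e$, and $\ell_I^d$ with $d$ in place of $e$. All these quantities are affine functions of the unknown values and slopes.

With further unknowns $\eta_I,\nu_I^e,\nu_I^d$, the program is

$$
\begin{aligned}
&\sum_I\eta_I\to\min,\\
&f(t_i)=y_i,\qquad i=1,\dots,n,\\
&(c_I^\sigma,\nu_I^\sigma)\in K_0+K_1+K_2,\qquad 12(\nu_I^\sigma)^2\le|I|^3(\eta_I-\ell_I^\sigma),
\end{aligned}\tag{17}
$$

where the last line is imposed for every cell $I$ and for $\sigma=e,d$. Each pair $(I,\sigma)$ contributes $18+1$ cone constraints, so there are $76(n-1)$ in all.

**Theorem 4.2.** *Assume (A), and fix arbitrary values and slopes at $t_1,\dots,t_n$. The minimum of $\sum_I\eta_I$ subject to the last line of (17) equals the minimum of $\|f''\|^2_{L^2[0,1]}$ over all $f\in W^{2,2}[0,1]$ with these values and slopes and with $e\le f\le d$.*

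*Either both problems are infeasible or both minima are attained. In the latter case, the optimal values and slopes at the points $m_i$ are those of the minimizing function.*

**Proof:** On a cell $I$, integration by parts gives

$$\|f''\|^2_{L^2(I)}=\|(f-e)''\|^2_{L^2(I)}+\ell_I^e,$$

because $e$ is cubic. Rescaling $I$ to $[0,1]$ and arguing likewise for $d$, we obtain

$$\phi_I^\sigma=12|I|^{-3}N(c_I^\sigma)^2+\ell_I^\sigma,\qquad\sigma=e,d.$$

By Theorem 3.2, the constraints for the cell $I$ can be satisfied exactly when $\eta_I\ge\max\{\phi_I^e,\phi_I^d\}$.

By Theorem 4.1, minimizing over the value and slope at $m_i$ gives $\phi_{[t_i,t_{i+1}]}$, and the minimizer is as stated. Finally, pieces in $W^{2,2}$ join to a function in $W^{2,2}[0,1]$ exactly when their values and slopes agree at the nodes. Summing over $i$ completes the proof. $\square$

**Proof of Theorem 1.1:** If (1) is feasible, it has a unique solution, because $\|f''\|_{L^2}$ is a Hilbert norm on the functions that vanish at the nodes. Apply Theorem 4.2 with $f(t_i)=y_i$ and minimize over the slopes. $\square$

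**Remark 4.1.** The spline is recovered cell by cell from Theorem 4.1 and Lemma 3.1. In case 3 its knots are given by (9). In case 2, the identities (7) show that $r=\rho^2$ solves

$$c_0-c_1r+c_2r^2-c_3r^3=0 .$$

No coupled equations arise, even when both constraints are touched between two nodes.

**Remark 4.2.** Since Theorem 4.2 holds for all values and slopes, the interpolation conditions may be replaced by any conic constraints or costs in these variables. This covers Hermite data, interval data and smoothing with a least squares term. It also covers polygonal corridors: one places a node, with no interpolation condition, at each corner. For the single constraint $f\ge0$ no splitting is needed, and $19(n-1)$ cone constraints suffice.

**Remark 4.3.** If $e$ and $d$ are linear between the nodes, we may take the midpoints for the $m_i$. Then $\ell_I^\sigma=0$, and $c_I^\sigma$ is jointly linear in the unknowns and the coefficients of $e$ and $d$. These coefficients may therefore be unknowns too, provided that (A) is enforced, for example by a positive lower bound for $d-e$ at the ends of each interval.

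## 5. Arbitrary continuous constraints

Let $e$ and $d$ now be continuous. Assume that there are $\alpha>0$ and an interpolant $\psi\in W^{2,2}[0,1]$ with

$$e+\alpha\le\psi\le d-\alpha.$$

In [7], such constraints are replaced by broken lines, small margins are imposed at the new nodes, and convergence is proved. Theorem 4.2 allows cubic pieces and needs no margins. The error estimate below is the standard one for variational inequalities; compare Falk [8].

**Corollary 5.1.** *Let $\tilde e,\tilde d$ be piecewise cubic on a grid of $k$ intervals containing the nodes. Suppose that they differ from $e,d$ by at most $\delta<\alpha$. Then problem (1) with constraints $\tilde e,\tilde d$ is equivalent to a second-order cone program with $76k$ cone constraints. Its solution $\tilde f$ and the solution $f$ of (1) satisfy*

$$\|\tilde f''-f''\|_{L^2}\le2\|\psi''\|_{L^2}\sqrt{\delta/\alpha}.$$

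**Proof:** Since $\tilde d-\tilde e\ge2(\alpha-\delta)>0$, assumption (A) holds on the finer grid. The first assertion follows from Theorem 4.2.

Put $\theta=\delta/\alpha$. The function $f+\theta(\psi-f)$ is feasible for the approximating problem, and $\tilde f+\theta(\psi-\tilde f)$ is feasible for the original one. Adding the two variational inequalities gives

$$
\|\tilde f''-f''\|_{L^2}^2\le\theta\int_0^1\bigl[f''(\psi''-\tilde f'')+\tilde f''(\psi''-f'')\bigr].
$$

The function $\psi$ is feasible for both problems, so the norms of $f''$ and $\tilde f''$ are at most that of $\psi''$. The right-hand side is therefore at most $4\theta\|\psi''\|_{L^2}^2$. $\square$

For constraints that are $C^4$ on each $[t_i,t_{i+1}]$, uniform subdivision of these intervals gives $\delta=O(k^{-4})$. A program of size $O(k)$ then has error $O(k^{-2})$.

## 6. Examples

Both examples concern problem (2) on $[0,1]$ and are solved exactly. We have not compared the running time of (17) with that of the methods in [1, 7], and we do not claim that the number $76$ is minimal.

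**Example 6.1.** This is a form of the classical example of Bryson, Denham and Dreyfus [5]. Let

$$e=0,\qquad d=2,\qquad f(0)=f(1)=1,\qquad -f'(0)=f'(1)=S\ge0.$$

The solution of the lower one-sided problem is symmetric and convex, so the upper constraint is inactive. Here $c=(1,S/3-1,S/3-1,1)$, and Lemma 3.1 gives the optimal value

$$
\begin{cases}
4S^2,&0\le S\le4,\\
4S^2+12(S-4)^2,&4\le S\le6,\\
\frac89S^3,&S\ge6 .
\end{cases}
$$

The cone $K_0$ accounts for the first two ranges, and $K_1$ for the third. The value is not $C^2$ at $S=4$.

It is also not piecewise quadratic. The optimal value of a convex quadratic program is piecewise quadratic in the right-hand side of its linear constraints. Thus the cone constraints in Theorem 4.2 cannot be replaced by linear constraints, even with a convex quadratic objective.

**Example 6.2.** Let

$$e=0,\qquad d=1,\qquad f(0)=f(1)=\tfrac12,\qquad f'(0)=f'(1)=-\tfrac{63}8.$$

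Consider the function whose second derivative is the broken line with values $81,\frac{27}2,-\frac{27}2,-81$ at $0,\frac16,\frac56,1$. It has these boundary data and stays in the strip. It touches $e$ at $\frac16$, where $f'''$ jumps up, and $d$ at $\frac56$, where $f'''$ jumps down. It is therefore the solution, and the optimal value is $3645/4$.

On the cell $[0,\frac12]$ we have

$$c^e=\bigl(\tfrac12,\tfrac{13}{16},-\tfrac18,\tfrac12\bigr),\qquad q(c^e)=\tfrac{1053}{256}.$$

The system (11) is satisfied by

$$
\beta_1=1,\quad\beta_2=\tfrac14,\quad\tau_1=\sqrt2,\quad\tau_2=\tfrac{\sqrt2}8,\quad\gamma=\tfrac{3\sqrt2}{16},\quad\tau=\tfrac{9\sqrt2}{16}.
$$

This gives $96(q+\tau^2)=3645/8$, which is half of the optimal value. The other cell is symmetric, with $d$ in place of $e$.

Since $f''$ is neither convex nor concave, $f$ solves neither one-sided problem on $[0,1]$. Both one-sided values are thus strictly below $3645/4$, so the splitting in (16) cannot be omitted.
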